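# Narrowing the transition windows of $\ell_1$-optimization strong and sectional thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of sparse solutions of $m$ Gaussian linear equations in $n$ unknowns by $\ell_1$-minimization, with $m$ proportional to $n$. For one fixed sparse vector, the passage from success to failure is known to occupy a window of width of order $\sqrt n$. For the simultaneous recovery of many vectors, Stojnic's lifted bounds on the strong and sectional thresholds give sufficient conditions at the scale $n$. We prove two-sided results at a much finer scale. The strong and sectional transitions occur within $O(n^{1/3}\log^{7/6}n)$ of a deterministic sparsity, and the probability of an exception at $z$ window widths is at most $C\exp(-cz^{3/2})$. For non-negative vectors we obtain the width $O(n^{3/7}\log^2 n)$. All three transitions are therefore sharper than the weak one by a power of $n$. The main tool is a new concentration inequality for symmetric functions of a Gaussian matrix whose gradient has rank one. Both exponents in that inequality are optimal.

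**Index Terms:** $\ell_1$-minimization; strong, sectional threshold; transition window; superconcentration.

## 1 Introduction

The basic problem of compressed sensing is to find a $k$-sparse vector $x\in\mathbb R^n$ from
$$Ax=y,\tag{1}$$
where $A$ is an $m\times n$ matrix and $m<n$. The standard method is
$$\min\|x\|_1\quad\text{subject to}\quad Ax=y.\tag{2}$$
We say that $x$ is *recovered* if it is the unique solution of (2) with $y=Ax$.

Throughout, $A$ has i.i.d. standard normal entries, and we work in the linear regime $\varepsilon n\le m\le(1-\varepsilon)n$ with $\varepsilon>0$ fixed and $n$ large. Positive constants $c,C$ depend only on $\varepsilon$ and may change from line to line. When dimensions are changed by $o(n)$, we tacitly halve $\varepsilon$. *Overwhelming* probability means probability exponentially close to one in $n$.

Candès, Romberg and Tao [1] showed that (2) can succeed with $k$ proportional to $n$. Donoho [2] related success to the faces of a projected cross-polytope and distinguished three thresholds for $\beta=k/n$ as a function of $\alpha=m/n$. The *weak* threshold concerns one fixed vector. The *sectional* and *strong* thresholds concern the random integers
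$$K_{sec}=\max\{k:\text{every }x\text{ supported on }\{1,\dots,k\}\text{ is recovered}\},$$
$$K_{str}=\max\{k:\text{every }k\text{-sparse }x\text{ is recovered}\}.$$
The analogue of $K_{str}$ for non-negative vectors, $K^+_{str}$, is defined in Section 4.

Two known theorems serve as benchmarks. The first, due to Goldstein, Nourdin and Peccati, refines the work of Donoho [2], Stojnic [3], and Amelunxen, Lotz, McCoy and Tropp [4].

**Theorem 1** (Weak threshold: exact window [5, Theorem 1.3]). *Fix $\beta\in(0,1)$ and let $x$ have $\lfloor\beta n\rfloor$ nonzero entries. There are numbers $\delta_n$ and $\tau_n\asymp\sqrt n$ such that, for each real $z$, the probability of recovering $x$ from $\lfloor\delta_n+z\tau_n\rfloor$ equations tends to $P(\mathcal N(0,1)\le z)$.*

The second collects the main results of Stojnic's paper [6].

**Theorem 2** (Sectional and strong thresholds: lifted lower bounds [6]). *Let $K$ be one of $K_{sec},K_{str},K_{str}^+$, and let $I$ and $I_{sph}$ be the corresponding explicit functions of [6]. If*
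$$\inf_{c_3>0}\Big(-\frac{c_3}{2}+I(c_3,\beta)+I_{sph}(c_3,\alpha)\Big)<0,$$
*then $K\ge\beta n$ with overwhelming probability.*

Theorem 2 is one-sided, and it does not resolve changes of $k$ that are $o(n)$. The later work on these thresholds that we know of is also at the scale $n$. It includes upper bounds on the sectional threshold [7] and the fully lifted framework [8]. Variational formulas at that scale have recently been proved for closely related perceptron models [9, 10].

We prove the following. There are deterministic integers $k_{sec}$ and $k_{str}$, given by the sign change of an explicit expectation, such that, with
$$s_n=n^{1/3}(\log n)^{7/6},$$
$$\boxed{\;P\big(|K_{sec}-k_{sec}|>zs_n\big)+P\big(|K_{str}-k_{str}|>zs_n\big)\le Ce^{-cz^{3/2}}\quad\text{for all }z\ge0.\;}$$
The sufficient condition of Theorem 2 is thus replaced by a condition that is necessary and sufficient up to about $n^{1/3}$ nonzero entries. Ordinary Gaussian concentration gives only $\sqrt n$, and Theorem 1 shows that $\sqrt n$ cannot be improved for the weak threshold. Our improvement concerns the precision of the transition; we do not evaluate $k_{sec}$ or $k_{str}$ in closed form.

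| Threshold | Width of the window | Reference |
|---|---|---|
| weak | $\Theta(n^{1/2})$ | Theorem 1 |
| sectional | $O(n^{1/3}\log^{7/6}n)$ | Theorem 4, Corollary 2 |
| strong | $O(n^{1/3}\log^{7/6}n)$ | Theorem 5, Corollary 2 |
| strong, non-negative $x$ | $O(n^{3/7}\log^2n)$ | Theorem 6 |

These are instances of superconcentration in the sense of Chatterjee [11], and we use his principle that small fluctuations follow from rapid decorrelation of the gradient. For the Sherrington–Kirkpatrick model he gained a logarithmic factor, and polynomial gains for that model have since been proved [12, 13]. Altschuler [14] proved concentration of the margin in general random feasibility problems. Very narrow windows are known for the symmetric binary perceptron, where moment methods apply [15, 16]. Our argument uses neither a moment computation nor a Parisi formula.

Section 2 develops the concentration inequality and applies it to the sectional threshold. Section 3 treats the strong threshold. Section 4 introduces non-negative vectors, and Section 5 treats their strong threshold. Section 6 concludes.

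## 2 Narrowing $\ell_1$-minimization sectional threshold

We write $|\cdot|$ for the Euclidean norm of a vector. For matrices, $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ are the Frobenius, operator and nuclear norms. For a matrix-valued function $H$, $\|\nabla H\|^2$ is the sum of the squared Frobenius norms of its partial derivatives.

Let $d=n-m$. The null space of $A$ has the law of the range of an $n\times d$ standard Gaussian matrix $B$, and we identify the two. For $I\subset[n]=\{1,\dots,n\}$ put
$$g_I(w)=\|w_I\|_1-\|w_{I^c}\|_1,\qquad \xi_{sec}(k)=\max_{|\theta|=1}g_{[k]}(B\theta).$$
By the usual null-space condition, all vectors supported on $I$ are recovered exactly when $g_I<0$ on $\ker A\setminus\{0\}$. Hence
$$K_{sec}\ge k\iff\xi_{sec}(k)<0.\tag{3}$$
We will bound the fluctuations of $\xi_{sec}(k)$ and show that its mean crosses zero at a linear rate.

### 2.1 A concentration mechanism

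In this subsection constants are absolute and $B$ is a $p\times q$ standard Gaussian matrix with $p,q\ge2$. Put
$$N=p+q,\qquad 1/p\le\mu\le1,\qquad\sigma=\mu^{1/6}\log N.$$
We consider Lipschitz functions $F:\mathbb R^{p\times q}\to\mathbb R$ with three properties.

* **(H1)** Almost everywhere $\nabla F=uv^T$, where $|u|,|v|\le1$ and $\|u\|_\infty,\|v\|_\infty\le\sqrt\mu$.
* **(H2)** $F$ is invariant under a sign change of any one column.
* **(H3)** Either (a) $F$ is invariant under a sign change of any one row, or (b) $F$ is invariant under permutations of the rows and under adding the same vector to all rows.

We will compare smoothed gradients of $F$ at two correlated matrices. The row symmetry forces their left singular vectors to be less alike than their right singular vectors. The column symmetry forces the opposite. Both can hold only if the two gradients are almost uncorrelated.

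The first lemma is a variant, for gradients, of Gebelein's inequality [17]. For $\rho\in[0,1]$, matrices $O,Z\in\mathbb R^{q\times q}$ and vectors $a,a'\in\mathbb R^q$, put
$$\mathcal Q(a,a')=2a^TOa'-|O^Ta|^2-|Oa'|^2-\rho^2\big(|Z^Ta|^2+|(I-Z)a'|^2\big).$$

**Lemma 1.** *Let $g,g'$ be $\rho$-correlated standard Gaussian vectors in $\mathbb R^q$. Let $G,G'$ be smooth with bounded derivatives of every positive order, and put $a=\nabla G(g)$, $a'=\nabla G'(g')$. Then*
$$E\mathcal Q(a,a')\le2(Ea)^TO(Ea').$$

*Proof.* The tensors $T_j=E\nabla^{j+1}G(g)$ and $T'_j=E\nabla^{j+1}G'(g')$ are symmetric. A subscript on a matrix will indicate the tensor index on which it acts. The Hermite expansion gives, for any matrix $X$,
$$E\,a^TOa'=\sum_{j\ge0}\frac{\rho^j}{j!}\langle T_j,O_1T_j'\rangle,\qquad E|Xa|^2=\sum_{j\ge0}\frac{\|X_1T_j\|^2}{j!}.$$
For $j\ge1$, insert $I=Z+(I-Z)$ in the second index:
$$\langle T_j,O_1T'_j\rangle=\langle (Z^T)_2T_j,O_1T'_j\rangle+\langle (O^T)_1T_j,(I-Z)_2T'_j\rangle.$$
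Therefore $2\rho^j\langle T_j,O_1T_j'\rangle$ is at most
$$\rho^2\|(Z^T)_2T_j\|^2+\|O_1T_j'\|^2+\|(O^T)_1T_j\|^2+\rho^2\|(I-Z)_2T_j'\|^2.$$
By symmetry of the tensors, each subscript $2$ here may be replaced by $1$. Sum over $j\ge1$ with weights $1/j!$, and note that $\langle T_0,O_1T_0'\rangle=(Ea)^TO(Ea')$. ∎

Next we need a measure of likeness. For positive semidefinite $P,Q$ with eigenvalues $p_a,q_b$ and orthonormal eigenvectors $e_a,e'_b$, define
$$H(P,Q)=\sum_{a,b}\frac{p_aq_b}{p_a+q_b}\langle e_a,e'_b\rangle^2,\qquad 0/0:=0.$$
This is the quasi-entropy, in the sense of Petz [18], associated with the parallel sum.

**Lemma 2.** *Let $M,M'\in\mathbb R^{p\times q}$ have Frobenius norm at most one. Put $H_L=H(MM^T,M'M'^T)$ and $H_R=H(M^TM,M'^TM')$.*

1. *Some $O$ with $\|O\|_{op}\le1/2$ satisfies $2\langle MO,M'\rangle-\|MO\|^2-\|M'O^T\|^2=H_L$.*
2. *Some $Z$ with $\|Z\|_{op}\le C\log N$ satisfies $\|MZ\|^2+\|M'(I-Z)^T\|^2\le H_R+N^{-2}$.*
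3. *$H_L+H_R\ge2\langle M,M'\rangle-\frac12(\|M\|^2+\|M'\|^2)$.*

*Proof.* Put $P=M^TM$ and $Q=M'^TM'$. Take singular value decompositions $M=\sum s_au_av_a^T$ and $M'=\sum s'_bu'_bv_b'^T$.

For part 1, let
$$O=\int_0^\infty e^{-tP}M^TM'e^{-tQ}\,dt=\sum_{a,b}\frac{s_as_b'}{s_a^2+s_b'^2}\langle u_a,u_b'\rangle\,v_av_b'^T.$$
Substitution gives the identity. The norm bound follows from Cauchy–Schwarz, since $\int_0^\infty|Me^{-tP}x|^2dt\le|x|^2/2$, and likewise for $M'$.

For part 2, let $\eta=N^{-3}$ and $Z=\int_0^\infty e^{-t(P+\eta I)}Qe^{-tQ}dt$. Then
$$\|Z\|_{op}\le\int_0^\infty e^{-t\eta}\min(1,1/t)\,dt\le C\log N.$$
In eigenbases of $P$ and $Q$ we have $e_a^TZe_b'=q_b\langle e_a,e_b'\rangle/(p_a+\eta+q_b)$. Hence
$$\|MZ\|^2+\eta\|Z\|^2+\|M'(I-Z)^T\|^2=H(P+\eta I,Q)\le H_R+q\eta.$$

For part 3, apply $x^2y^2/(x^2+y^2)\ge xy-(x^2+y^2)/4$ and Bessel's inequality to obtain
$$H_L+H_R\ge\sum_{a,b}s_as_b'\big(\langle u_a,u_b'\rangle^2+\langle v_a,v_b'\rangle^2\big)-\tfrac12(\|M\|^2+\|M'\|^2).$$
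The sum is at least $2\sum s_as_b'\langle u_a,u_b'\rangle\langle v_a,v_b'\rangle=2\langle M,M'\rangle$. ∎

Now fix $\lambda\ne0$ and put $f=e^{\lambda F}/Ee^{\lambda F}$. Our goal is the entropy bound
$$E f\log f\le C\lambda^2(\sigma^2+|\lambda|\sigma^3).\tag{4}$$

*1. Tilting and smoothing.* Let $P_th(B)=E_Wh(e^{-t}B+\sqrt{1-e^{-2t}}\,W)$ be the Ornstein–Uhlenbeck semigroup, where $W$ is an independent copy of $B$. Choose $u,v$ in (H1) measurably and put $\chi=(u,v)\in\mathbb R^N$. For $t>0$ define
$$f_t=P_tf,\qquad M_t=\frac{P_t(f\nabla F)}{f_t},\qquad\Omega_t=\frac{P_t(f\chi\chi^T)}{f_t}+\frac IN,\qquad R_t=\Omega_t^{1/2}.$$
Then $M_t=\nabla G_t$, where $G_t=\lambda^{-1}e^t\log f_t$ has the symmetries of $F$. The matrix $M_t$ is the upper right block of $\Omega_t$. It has $\|M_t\|\le1$, and its rows have length at most $\sqrt\mu$. Moreover,
$$\Omega_t\succeq I/N,\qquad\operatorname{tr}\Omega_t\le3,\qquad(\Omega_t)_{aa}\le2\mu.\tag{5}$$
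Since $F$ is Lipschitz, differentiating the Gaussian kernel shows that the derivatives of $\Omega_t$ in $B$ are bounded, locally uniformly in $t>0$. The function $f_t$ and its derivatives grow at most exponentially. This justifies the integrations by parts below.

Put $\varphi(t)=Ef_t\|M_t\|^2\in[0,1]$. This function is nonincreasing, by Jensen's inequality for the convex map $(X,b)\mapsto\|X\|^2/b$. De Bruijn's identity gives
$$Ef\log f=\int_0^\infty E\frac{\|\nabla f_t\|^2}{f_t}\,dt=\lambda^2\int_0^\infty e^{-2t}\varphi(t)\,dt\le\lambda^2\int_0^1\varphi(t)\,dt.\tag{6}$$
This proves (4) if $\sigma\ge1$ or $\lambda^2\mu\ge1$. Assume from now on that $\sigma<1$ and $\lambda^2\mu<1$.

We claim that $J(t)=Ef_t\|\nabla R_t\|^2$ satisfies
$$\int_0^\infty J(t)\,dt\le6\log N.\tag{7}$$
Let $\Psi(\Omega)=\operatorname{tr}\Omega\log\Omega$. Both $f_t$ and $f_t\Omega_t$ evolve by the semigroup, so
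$$-\frac d{dt}Ef_t\Psi(\Omega_t)=Ef_t\sum_{i,j}D^2\Psi(\Omega_t)[\partial_{ij}\Omega_t,\partial_{ij}\Omega_t].$$
In an eigenbasis of $\Omega$, with eigenvalues $\omega_a$, every symmetric $X$ satisfies
$$D^2\Psi(\Omega)[X,X]=\sum_{a,b}\frac{\log\omega_a-\log\omega_b}{\omega_a-\omega_b}X_{ab}^2\ge\sum_{a,b}\frac{X_{ab}^2}{(\sqrt{\omega_a}+\sqrt{\omega_b})^2}.$$
The last sum is the squared norm of the derivative of $\Omega^{1/2}$ in the direction $X$. Since $|\Psi(\Omega_t)|\le3\log N$ by (5), the claim follows.

*2. Averaging out one row.* Fix $t\in(0,1]$ and put
$$\rho=e^{-t},\quad B'=\rho B+\sqrt{1-\rho^2}\,W,\quad M=M_t(B),\quad M'=M_{2t}(B'),\quad\psi=\sqrt{f_t(B)}.$$
Write $\bar E[\,\cdot\,]=E[\psi^2\,\cdot\,]$. By reversibility, $\bar Eh(B')=Ef_{2t}h$ for any $h$. Also $P_t(f_tM_t)=f_{2t}M_{2t}$. Therefore
$$\bar E\|M\|^2=\varphi(t),\qquad\bar E\|M'\|^2=\bar E\langle M,M'\rangle=\varphi(2t).\tag{8}$$

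Gradients are now taken in $(B,W)$. Let $E_i$ average over row $i$ of both $B$ and $W$ under the untilted Gaussian law. A superscript $(i)$ means that these two rows have been resampled. For vector- or matrix-valued functions, the Gaussian Poincaré inequality gives
$$\tfrac12\sum_iE\|X-X^{(i)}\|^2=\sum_iE\|(1-E_i)X\|^2\le E\|\nabla X\|^2.\tag{9}$$
If $X_i=\sum_{I\subset[p]}X_{i,I}$ are Hoeffding decompositions with respect to the rows, Cauchy–Schwarz and (9) give
$$E\Big\|\sum_i(1-E_i)X_i\Big\|^2=\sum_IE\Big\|\sum_{i\in I}X_{i,I}\Big\|^2\le\sum_{i,I}|I|\,E\|X_{i,I}\|^2\le\sum_iE\|\nabla X_i\|^2.\tag{10}$$

Let $S=R_t(B)\oplus R_{2t}(B')$. For $i\le p$, let $r_i\in\mathbb R^{2N}$ consist of the $i$th columns of the two blocks, stacked. By (5),
$$|r_i|^2\le4\mu,\qquad\sum_i|r_i|^2\le\|S\|^2\le6,\qquad\sum_i\|\nabla r_i\|^2\le\|\nabla S\|^2.$$
Put $\mathcal D(t)=\lambda^2+J(t)+J(2t)$. We have
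$$E\|\nabla\psi\|^2\le\lambda^2/4,\qquad E\psi^2\|\nabla S\|^2=J(t)+J(2t).$$
We claim that $\Delta=\sum_i(1-E_i)[Sr_ir_i^TS]$ satisfies
$$\bar E\|\Delta\|_*\le C\sqrt{\mu\mathcal D(t)}.\tag{11}$$

To prove this, let $T=\sum_i(1-E_i)[\psi r_ir_i^T]$, and let $\tilde E$ average over the resampled rows. Then
$$\psi\Delta=STS+\sum_i\tilde E\Big[\psi^{(i)}Sr_i^{(i)}r_i^{(i)T}S-\psi S^{(i)}r_i^{(i)}r_i^{(i)T}S^{(i)}\Big].\tag{12}$$
By (10),
$$E\|T\|^2\le\sum_iE\big[2\|\nabla\psi\|^2|r_i|^4+8\psi^2|r_i|^2\|\nabla r_i\|^2\big]\le C\mu\mathcal D(t).$$
Since $\|STS\|_*\le6\|T\|$ and $E\psi^2=1$, we get $E\psi\|STS\|_*\le C\sqrt{\mu\mathcal D(t)}$.

The $i$th bracket in (12) has nuclear norm at most $C|r_i^{(i)}|^2\delta_i$, where
$$\delta_i=|\psi-\psi^{(i)}|+\psi\|S-S^{(i)}\|\le C|\psi-\psi^{(i)}|+\|\psi S-\psi^{(i)}S^{(i)}\|.$$
Applying (9) to $\psi$ and $\psi S$ gives $\sum_iE\delta_i^2\le C\mathcal D(t)$. Also,
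$$\sum_iE\psi^2|r_i^{(i)}|^4\le2\sum_iE\psi^2|r_i|^4+32\mu^2\sum_iE(\psi-\psi^{(i)})^2\le C(\mu+\mu^2\lambda^2)\le C\mu.$$
Cauchy–Schwarz now gives $\sum_iE\psi|r_i^{(i)}|^2\delta_i\le C\sqrt{\mu\mathcal D(t)}$, which proves (11).

*3. The linear terms.* Let $a_i,a_i'\in\mathbb R^q$ be the $i$th rows of $M,M'$. We claim that
$$\bar E\sum_i|E_ia_i|\,|E_ia_i'|\le C\sqrt{\mu\mathcal D(t)}.\tag{13}$$
Under (H3a), $a_i$ is odd in row $i$, so the left side is zero.

Under (H3b), let $X=\psi M$, with rows $X_i=\psi a_i$. These rows sum to zero and are permuted along with the rows of $B$. Since $\|\nabla M\|\le C\|\nabla R_t\|$, we have $E\|\nabla X\|^2\le C\mathcal D(t)$. Write $\|\cdot\|_2$ for the $L^2$ norm, and put
$$U=E_1X_1,\qquad U_0=E_2U=E_1E_2X_2,\qquad U_1=U-U_0.$$
By symmetry,
$$0=E\Big\langle U,\sum_jX_j\Big\rangle=\|U\|_2^2+(p-1)\big(\|U_0\|_2^2+E\langle U_1,X_2\rangle\big).$$
Hence $\|U_0\|_2^2\le\|U_1\|_2\|X_1\|_2$, and so
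$$\|U\|_2^2=\|U_0\|_2^2+\|U_1\|_2^2\le2\|U_1\|_2\|X_1\|_2.$$
Symmetry and (9) give $\|X_1\|_2^2\le1/p$ and $\|U_1\|_2^2\le\|(1-E_2)X_1\|_2^2\le C\mathcal D(t)/p^2$. Therefore
$$\sum_iE|E_iX_i|^2=p\|U\|_2^2\le C\sqrt{\mathcal D(t)/p}\le C\sqrt{\mu\mathcal D(t)}.$$
Furthermore,
$$\sum_iE|\psi E_ia_i-E_iX_i|^2\le\mu\sum_iE(\psi-\psi^{(i)})^2\le\mu\lambda^2\le\sqrt{\mu\mathcal D(t)}.$$
Thus $\bar E\sum_i|E_ia_i|^2\le C\sqrt{\mu\mathcal D(t)}$. The same argument with $\sqrt{f_{2t}}$ and $M_{2t}$ bounds $\bar E\sum_i|E_ia_i'|^2$, and (13) follows.

*4. Playing rows against columns.* With the other rows fixed, $a_i$ and $a_i'$ are gradients evaluated at $\rho$-correlated Gaussian vectors. Lemma 1 shows that, at every point $(B,W)$ and for all constant matrices $O,Z$,
$$\sum_iE_i\mathcal Q(a_i,a_i')\le2\|O\|_{op}\sum_i|E_ia_i|\,|E_ia_i'|.$$
At a given point, take the matrices $O,Z$ of Lemma 2 and hold them fixed inside the averages $E_i$. At that point,
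$$\sum_i\mathcal Q(a_i,a_i')\ge H_L-\rho^2H_R-N^{-2}.$$
The pair $(a_i,a_i')$ is a subvector of $Sr_i$, and the matrix of the quadratic form $\mathcal Q$ has operator norm at most $C\log^2N$. The two sums involving $\mathcal Q$ therefore differ by at most $C(\log N)^2\|\Delta\|_*$. By (11) and (13),
$$\bar EH_L\le\rho^2\bar EH_R+C(\log N)^2\sqrt{\mu\mathcal D(t)}+N^{-2}.$$

Now repeat the argument with columns in place of rows. Step 2 is unchanged, and the linear terms vanish by (H2). This gives the same inequality with $H_L$ and $H_R$ exchanged. Add the two inequalities and use $1-\rho^2\ge t/2$, part 3 of Lemma 2, and (8). The result is
$$3\varphi(2t)-\varphi(t)\le\frac Ct\Big((\log N)^2\sqrt{\mu\mathcal D(t)}+N^{-2}\Big).\tag{14}$$

The integral of the left side over $[0,1]$ equals $\frac32\int_0^2\varphi-\int_0^1\varphi$, which is at least $\frac12\int_0^1\varphi$. On $[0,\sigma^2]$ we bound the integrand by $3$, and on $[\sigma^2,1]$ we use (14). By (7), Cauchy–Schwarz and $\sigma^2\ge N^{-1/3}$,
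$$\int_{\sigma^2}^1\frac{\sqrt{\mathcal D(t)}}t\,dt\le|\lambda|\log N+\frac{C\sqrt{\log N}}{\sigma}.$$
Since $\sqrt\mu\,\log^3N=\sigma^3$, we obtain $\int_0^1\varphi\le C(\sigma^2+|\lambda|\sigma^3)$. With (6), this proves (4).

The outcome is the following inequality.

**Theorem 3** (Concentration for rank-one gradients). *If $F$ is Lipschitz and satisfies (H1)–(H3), then for all $z\ge0$,*
$$P\big(|F-EF|\ge z\,\mu^{1/6}\log N\big)\le Ce^{-cz^{3/2}}.$$

*Proof.* We use Herbst's argument. The function $\Lambda(\lambda)=\log Ee^{\lambda(F-EF)}$ satisfies $(\Lambda/\lambda)'=\lambda^{-2}Ef\log f$. So (4) gives $\Lambda(\lambda)\le C(|\lambda\sigma|^2+|\lambda\sigma|^3)$. For $z\ge1$, apply Markov's inequality with $\lambda=\pm c_0\sqrt z/\sigma$ and $c_0$ small. For $z<1$, enlarge $C$. ∎

**Remark.** Neither exponent in Theorem 3 can be increased. Take $p=q$ and $\mu=C\log p/p$, and let $F$ be the maximum of $u^TBv$ over the vectors allowed in (H1). With probability tending to one, $F=\|B\|_{op}$, whose fluctuations have order $p^{-1/6}$ [19]. Also $EF\le2\sqrt p$ and $F\ge\mathbf 1^TB\mathbf 1/p$. A deviation of size $\sqrt p$, which corresponds to $z=p^{2/3-o(1)}$, therefore has probability at least $e^{-Cp}$.

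### 2.2 Concentrating $\xi_{sec}$

We return to the $n\times d$ matrix $B$. Rotation invariance supplies the bound on $v$ that (H1) requires.

**Corollary 1** (Maxima over the sphere). *There is $C_0=C_0(\varepsilon)$ with the following property. Let $C_0\log n/n\le\mu\le1$, and let $g:\mathbb R^n\to\mathbb R$ satisfy*
$$|g(w)-g(w')|\le\min\big(|w-w'|,\sqrt\mu\,\|w-w'\|_1\big).$$
*Suppose that $g$ is even in each coordinate, or that it is invariant under permutations and under adding multiples of $\mathbf 1=(1,\dots,1)^T$. Then $F=\max_{|\theta|=1}g(B\theta)$ satisfies*
$$P\big(|F-EF|\ge z\mu^{1/6}\log n\big)\le Ce^{-cz^{3/2}}.$$

*Proof.* Let $\tilde F$ be the maximum over $\Theta=\{\theta:|\theta|=1,\ \|\theta\|_\infty\le\sqrt\mu\}$. For $C_0$ large, $\Theta$ has spherical measure at least $1/2$. If $\theta$ attains $\tilde F(B)$, then for every matrix $X$,
$$\tilde F(B+X)\ge\tilde F(B)-\min\big(|X\theta|,\sqrt\mu\,\|X\theta\|_1\big).$$
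At a point of differentiability this forces $\nabla\tilde F=u\theta^T$ with $|u|\le1$ and $\|u\|_\infty\le\sqrt\mu$. Conditions (H2) and (H3) also hold, so Theorem 3 applies to $\tilde F$.

Clearly $F\ge\tilde F$. For fixed $B$ and a Haar orthogonal matrix $U$, we have $\tilde F(BU)=F(B)$ with probability at least $1/2$. Hence $P(F\ge b)\le2P(\tilde F\ge b)$ for all $b$. Both tails of $F$ about $E\tilde F$ therefore obey the stated bound. Integrating them gives $|EF-E\tilde F|\le C\mu^{1/6}\log n$, so we may recenter. ∎

Taking $g=g_{[k]}/\sqrt n$ and $\mu=C_0\log n/n$ gives the first exponent in
$$P\big(|\xi_{sec}(k)-E\xi_{sec}(k)|\ge l\big)\le C\exp\big(-c\max\{(l/s_n)^{3/2},\,l^2/n\}\big).\tag{15}$$
The second is ordinary Gaussian concentration, since $\xi_{sec}(k)$ is $\sqrt n$-Lipschitz.

To control the mean we use a standard estimate of Kashin type. Let $\Pi=I-\mathbf 1\mathbf 1^T/n$.

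**Lemma 3.** *Each of the following holds with probability at least $1-Ce^{-cn}$.*

1. *If $\Gamma$ is standard Gaussian with $n$ columns and at least $\varepsilon n$ rows, then $\sqrt n\,|x|\le C(\|x\|_1+|\Gamma x|)$ for all $x$.*
2. *Every $w=B\theta$ or $w=\Pi B\theta$ with $|\theta|=1$ satisfies $|w|\le3\sqrt n$ and $\|w\|_1\ge cn$.*

*Proof.* Let $T=\{x:|x|=1,\ \|x\|_1\le\delta\sqrt n\}$. For standard Gaussian $h$ and $b>0$,
$$E\max_{x\in T}h^Tx\le\sqrt n\Big(b\delta+\sqrt{E(|h_1|-b)_+^2}\Big).$$
This is at most $\sqrt{\varepsilon n}/4$ if $b$ is large and then $\delta$ is small. Gordon's inequality [20] states that $E\min_T|\Gamma x|\ge E|g|-E\max_Th^Tx$, where $g$ is a column of $\Gamma$. With Gaussian concentration, it gives $\min_T|\Gamma x|\ge c\sqrt n$ with the required probability. This proves part 1.

With the required probability, the singular values of $B$ and $\Pi B$ lie in $[c\sqrt n,3\sqrt n]$. The range of $B$ is distributed as $\ker\Gamma$, where $\Gamma$ has $n-d$ rows. The range of $\Pi B$ is distributed as $\mathbf 1^\perp\cap\ker\Gamma$, where $\Gamma$ has $n-d-1$ rows. Part 2 now follows from part 1. ∎

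Let $|I|=k<n$, let $L$ be a uniform $l$-element subset of $I^c$, and put $\kappa=l/(n-k)$. For every $w$,
$$E_L\,g_{I\cup L}(w)=g_I(w)+2\kappa\|w_{I^c}\|_1=(1-\kappa)g_I(w)+\kappa\|w\|_1.\tag{16}$$
Apply this with $I=[k]$ and with $w=B\theta$ attaining $\xi_{sec}(k)$. For each fixed $L$, $\max_\theta g_{I\cup L}(B\theta)$ has the law of $\xi_{sec}(k+l)$. Lemma 3 therefore gives
$$E\xi_{sec}(k+l)\ge(1-\kappa)E\xi_{sec}(k)+cl.\tag{17}$$

**Theorem 4** (Sectional threshold: narrow window). *Let $A$ be an $m\times n$ standard Gaussian matrix with $\varepsilon n\le m\le(1-\varepsilon)n$, and put*
$$k_{sec}=\max\{k:E\xi_{sec}(k)<0\}.$$
*Then for every integer $l\ge0$,*
$$P\big(|K_{sec}-k_{sec}|>l\big)\le C\exp\big(-c\max\{(l/s_n)^{3/2},\,l^2/n\}\big).$$

*Proof.* Since $\xi_{sec}(0)<0<\xi_{sec}(n)$ almost surely, we have $0\le k_{sec}<n$. Use (17) starting from $k_{sec}+1$, and again ending at $k_{sec}$. Whenever the indices lie in $[0,n]$, this gives
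$$E\xi_{sec}(k_{sec}+1+l)\ge cl,\qquad E\xi_{sec}(k_{sec}-l)\le-cl.\tag{18}$$
By (3), the event $|K_{sec}-k_{sec}|>l$ requires $\xi_{sec}(k_{sec}+1+l)<0$ or $\xi_{sec}(k_{sec}-l)\ge0$. Apply (15). ∎

**Remark.** For fixed $\alpha$, sectional recovery holds with overwhelming probability when $\beta<\liminf k_{sec}/n$, and it fails with overwhelming probability when $\beta>\limsup k_{sec}/n$. The lifted curve of [6] is thus a lower bound on $\liminf k_{sec}/n$.

## 3 Narrowing $\ell_1$-minimization strong threshold

For the strong threshold the support is optimized as well. Put
$$\xi_{str}(k)=\max_{|\theta|=1}\ \max_{|I|=k}g_I(B\theta).$$
As in (3), $K_{str}\ge k$ exactly when $\xi_{str}(k)<0$.

### 3.1 Concentrating $\xi_{str}$

The function $\max_{|I|=k}g_I$ is even in each coordinate and $1$-Lipschitz for the $\ell_1$ norm. Corollary 1 and Gaussian concentration therefore give (15) for $\xi_{str}$, with no union bound over supports. Next, apply (16) to a pair $(\theta,I)$ attaining $\xi_{str}(k)$. Since $g_{I\cup L}(B\theta)\le\xi_{str}(k+l)$ for every $L$, we get (17) for $\xi_{str}$.

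**Theorem 5** (Strong threshold: narrow window). *Let $A$ be an $m\times n$ standard Gaussian matrix with $\varepsilon n\le m\le(1-\varepsilon)n$, and put*
$$k_{str}=\max\{k:E\xi_{str}(k)<0\}.$$
*Then for every integer $l\ge0$,*
$$P\big(|K_{str}-k_{str}|>l\big)\le C\exp\big(-c\max\{(l/s_n)^{3/2},\,l^2/n\}\big).$$

*Proof.* The proof of Theorem 4 used only (3), (15), (17) and the signs at $k=0$ and $k=n$. All of these hold for $\xi_{str}$. ∎

The remark after Theorem 4 applies here too. Theorem 1 measures the window in the number of equations, so we also give our result in that form.

**Corollary 2** (Window in the number of equations). *Let $K(m,n)$ denote $K_{sec}$ or $K_{str}$. For each $\delta\in(0,1/2)$ there is $C_\delta$, depending only on $\delta$ and $\varepsilon$, such that for large $n$ and $l=\lceil C_\delta s_n\rceil$,*
$$P(K(m,n)\ge k)\ge\delta\quad\Longrightarrow\quad P(K(m+l,n)\ge k)\ge1-\delta.$$

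*Proof.* Write $k_*$ and $\xi$ for the corresponding center and maximum. By Theorems 4 and 5, it suffices to show that for $l=O(s_n)$ and large $n$,
$$k_*(m+l,n)\ge k_*(m,n)+cl-Cs_n,\tag{19}$$
with $c,C$ independent of $l$.

Take $B$ of size $(n+l)\times d$ and put $k'=k_*(m+l,n+l)+\lceil Cs_n\rceil$. With probability at least $0.9$, a pair $(\theta,I)$ attaining $\xi(k')$ has $g_I(B\theta)\ge0$ and $|B\theta|^2\le9(n+l)$. Delete $l$ uniformly chosen rows of $B$. Given such a $B$, the surviving terms of $g_I(B\theta)$ have a sum with non-negative mean and variance at most $9l$. The size of the surviving part of $I$ has mean $k'n/(n+l)$ and variance at most $l$. In the sectional case, this part is still an initial segment.

Put $k''=\lceil k'n/(n+l)+s_n\rceil$. Since $l=o(s_n^2)$ and $\xi$ is nondecreasing, Chebyshev's inequality shows that the remaining $n\times d$ Gaussian matrix has $\xi(k'')\ge-s_n$ with probability at least $1/2$. By (15) and (18), $k''\ge k_*(m,n)-Cs_n$. Hence
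$$k_*(m+l,n+l)\ge(1+l/n)\,k_*(m,n)-Cs_n.$$
The bound $g_I(w)\le2\sqrt{|I|}\,|w|-\|w\|_1$ and Lemma 3 give $k_*(m,n)\ge cn$. Finally, deleting the last $l$ columns of the measurement matrix cannot decrease $K$, so $k_*(m+l,n)\ge k_*(m+l,n+l)-Cs_n$. This proves (19). ∎

## 4 Non-negative $x$

When $x$ is known to be non-negative, (2) is replaced by
$$\min\|x\|_1\quad\text{subject to}\quad Ax=y,\quad x\ge0.\tag{20}$$
Let $K^+_{str}$ be the largest $k$ for which (20) recovers every non-negative $k$-sparse vector. Donoho and Tanner [21] bounded it from below through the neighborliness of projected simplices, and Stojnic [6] lifted that bound.

Let $\operatorname{neg}(w)$ be the number of negative entries of $w$. A non-negative vector with support $I$ fails to be recovered exactly when some nonzero $w\in\ker A$ has $\mathbf 1^Tw\le0$ and $w_{I^c}\ge0$. Therefore
$$K_{str}^++1=\min\{\operatorname{neg}(w):w\in\ker A\setminus\{0\},\ \mathbf 1^Tw\le0\}.\tag{21}$$

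This problem has no sign symmetry, so we will use (H3b). For an $n\times d$ Gaussian matrix $B$ and real $b$, put
$$Y_b=Y_b(n,d)=\min_{|\theta|=1}\#\{i:(\Pi B\theta)_i<b\}.$$
Thus $Y_0(n,d)$ is the minimum of $\operatorname{neg}$ over the nonzero vectors of a uniform $d$-dimensional subspace of $\mathbf 1^\perp$.

The spaces $\Pi(\ker A)$ and $\ker A\cap\mathbf 1^\perp$ are uniform subspaces of $\mathbf 1^\perp$, of dimensions $d$ and $d-1$. Almost surely, every $w$ in (21) has $\Pi w\ne0$ and $\Pi w\ge w$. Hence, in a suitable coupling,
$$Y_0(n,d)\le K^+_{str}+1\le Y_0(n,d-1).\tag{22}$$

## 5 Narrowing $\ell_1$-minimization strong threshold; non-negative $x$

The count $Y_0$ is not a Lipschitz function of $B$, so we compare it with counts at small nonzero margins. Set
$$l=\lceil n^{3/7}\rceil,\qquad a=n^{-4/7}\log^2n,\qquad s_n^+=na=n^{3/7}\log^2n.$$

### 5.1 Concentrating $Y_0$

**Lemma 4.** *For large $n$ and every integer $k$,*
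$$\min\{P(Y_a\le k),\ P(Y_0>k+l)\}\le1/n.$$

*Proof.* We may assume $k\ge1$, since $Y_a\ge1$. Let $\mathcal C$ be the set of $w$ such that at most $k$ entries of $\Pi w$ are below $a$. Let $g(w)$ be minus the distance from $w$ to $\mathcal C$ in the norm
$$\|x\|_{(l)}=\min_{x=x'+x''}\big(|x'|+\|x''\|_1/\sqrt l\big).$$
Corollary 1 applies to $F=\max_{|\theta|=1}g(B\theta)$ with $\mu=1/l$. If $Y_a\le k$, then $F=0$.

Suppose instead that $Y_0>k+l$ and that part 1 of Lemma 3 holds for $\Gamma=B^T$. Let $B\theta+x\in\mathcal C$, and take an optimal decomposition $x=x'+x''$. Let $I$ consist of the indices where $\Pi(B\theta+x)$ is below $a$, together with those of the $l$ largest $|x''_i|$. Then
$$|I|\le k+l,\qquad|x''_{I^c}|\le\|x''\|_1/\sqrt l.$$
No vector in the range of $\Pi B$ is positive on all of $I^c$. By Gordan's alternative, there is a probability vector $\pi$ supported on $I^c$ with $B^T\Pi\pi=0$. Lemma 3, applied to $\Pi\pi$, gives $|\pi|\le C/\sqrt n$. Consequently,
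$$a\le\pi^T\Pi(B\theta+x)=\pi^Tx-\mathbf 1^Tx/n\le C\|x\|_{(l)}/\sqrt n.$$
So in this case $F\le-ca\sqrt n$.

At least one of the two events $\{F=0\}$ and $\{F\le-ca\sqrt n\}$ requires $|F-EF|\ge ca\sqrt n/2$. Since $a\sqrt n\ge\mu^{1/6}\log^2n$, its probability is at most $C\exp(-c\log^{3/2}n)$. Adding the exceptional probability from Lemma 3 leaves a total below $1/n$. ∎

The next lemma changes the margin in one row at a time. Its last step is Nazarov's normal-translation argument for Gaussian surface area [22].

**Lemma 5.** $E(Y_a-Y_{-a})\le Cs_n^+$.

*Proof.* Let $\mathcal E$ be the event in part 2 of Lemma 3, and work on $\mathcal E$. Every $w=\Pi B\theta$ with $|\theta|=1$ has sum zero, so its negative entries have total magnitude at least $cn/2$. Entries in $[-c/8,0)$ contribute at most $cn/8$, and entries below $-C_1$ contribute at most $9n/C_1$. Thus, for $C_1$ large and $n$ large, at least $c'n$ indices $j$ satisfy
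$$-C_1\le w_j<-a.\tag{23}$$

Let $Y^i$ be the minimum count when rows $1,\dots,i$ have threshold $a$ and the other rows have threshold $-a$. Then $Y^0=Y_{-a}$, $Y^n=Y_a$, and $Y^i-Y^{i-1}\in\{0,1\}$.

Suppose that $Y^i=Y^{i-1}+1$. Let $\theta$ attain $Y^{i-1}$ and put $w=\Pi B\theta$. Then $-a\le w_i<a$. Take any $j$ satisfying (23), and let $N_{ij}(\theta')$ be the count over the rows other than $i,j$. This count is the same in both problems, and $N_{ij}(\theta)=Y^i-2$. For any unit $\theta'$, with $w'=\Pi B\theta'$,
$$N_{ij}(\theta')+\mathbf 1\{w'_i<a\}+1\ge Y^i.$$
So $\theta$ minimizes $N_{ij}$, and every minimizer has $w_i'<a$.

For any $i\ne j$, let $\Theta_{ij}$ be the set of minimizers of $N_{ij}$ for which $h(\theta'):=(w_i'+w_j')/2\ge-C_1$. Put $X_{ij}=\sup_{\Theta_{ij}}w_i'$, with $\sup\emptyset=-\infty$. We have shown that
$$c'n\,(Y^i-Y^{i-1})\mathbf 1_{\mathcal E}\le\sum_{j\ne i}\mathbf 1\{|X_{ij}|\le a\}.\tag{24}$$

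It remains to prove that $P(|X_{ij}|\le a)\le Ca$. Let $b_i,b_j$ be rows $i,j$ of $B$. Condition on $b_i+b_j$ and on all other rows, which fixes $\Theta_{ij}$ and $h$. The vector $\zeta=(b_i-b_j)/2$ is still $\mathcal N(0,I/2)$, and
$$X_{ij}=\sup_{\theta'\in\Theta_{ij}}\big(\zeta^T\theta'+h(\theta')\big).$$

First let $X$ be this maximum over a finite ordered subset of $\Theta_{ij}$. Let $D_\theta$ be the set of $\zeta$ for which $\theta$ is the first maximizer. For $u\in[0,1]$, the translation $\zeta\mapsto\zeta+u\theta$ maps $D_\theta$ into itself and increases $X$ by $u$. On $D_\theta\cap\{|X|\le2a\}$ we have $\zeta^T\theta\le C_1+2$, so the translation reduces the Gaussian density by at most a constant factor. Summing over $\theta$ gives
$$P(|X|\le2a)\le C\,P(|X-u|\le2a).$$
Integration over $u\in[0,1]$ gives $P(|X|\le2a)\le Ca$. Exhausting a countable dense subset of $\Theta_{ij}$ and using Fatou's lemma yields $P(|X_{ij}|\le a)\le Ca$.

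Summing (24) over $i$, we get $E(Y_a-Y_{-a})\le Cna+nP(\mathcal E^c)\le Cs_n^+$. ∎

Let $y=y(n,d)$ be the least $k$ with $P(Y_a\le k)>1/n$. Then $P(Y_a<y)\le1/n$, and Lemma 4 gives $P(Y_0>y+l)\le1/n$. For $b\in\{-a,0\}$ it follows that
$$E(Y_b-y)_+\le l+1,\qquad E(y-Y_b)_+\le1+E(Y_a-Y_{-a}).$$
By Lemma 5,
$$E|Y_b(n,d)-y(n,d)|\le Cs_n^+,\qquad b\in\{-a,0\}.\tag{25}$$
To use (22), we compare the centers in neighboring dimensions.

*1. From $(n,d)$ to $(n-1,d-1)$.* Let $V$ be the range of $\Pi B$. Among the minimizers of $\operatorname{neg}$ on $V\setminus\{0\}$, take $w$ with the most zero entries. It has at least $d-1$ of them. Otherwise, some $v\in V$ not parallel to $w$ would vanish on all of them, and moving $w$ along $v$ or $-v$ until another entry first vanishes would give a minimizer with more zeros.

By exchangeability, some minimizer has $w_n=0$ with probability at least $(d-1)/n$. The space $V\cap\{w_n=0\}$ is a uniform $(d-1)$-dimensional subspace of the sum-zero hyperplane of $\mathbb R^{n-1}$. In this coupling, $Y_0(n-1,d-1)=Y_0(n,d)$ with probability at least $c$. So (25) gives
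$$y(n-1,d-1)\le y(n,d)+Cs_n^+.\tag{26}$$

*2. From $(n-1,d-1)$ to $(n,d-1)$.* Let $\theta$ attain $Y_0(n-1,d-1)$, and let $\bar b$ be the mean of the $n-1$ rows. Append an independent row $b_n$. Each old centered entry changes by $-(b_n-\bar b)^T\theta/n$. Since $E|(b_n-\bar b)^T\theta|\le2$, this change has magnitude at most $a$ with probability at least $1/2$. On that event, $Y_{-a}(n,d-1)\le Y_0(n-1,d-1)+1$. So (25) gives
$$y(n,d-1)\le y(n-1,d-1)+Cs_n^+.\tag{27}$$

**Theorem 6** (Strong threshold, non-negative $x$: narrow window). *Let $A$ be an $m\times n$ standard Gaussian matrix with $\varepsilon n\le m\le(1-\varepsilon)n$. Then*
$$E\big|K_{str}^+-EK_{str}^+\big|\le Cn^{3/7}\log^2n.$$

*Proof.* The left inequality in (22), with (25), gives $E(y(n,d)-K^+_{str}-1)_+\le Cs_n^+$. The right inequality, with (25)–(27), gives $E(K^+_{str}+1-y(n,d))_+\le Cs_n^+$. Recentering at the mean costs at most a factor of two. ∎

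**Remark.** The convex hull of $n$ standard Gaussian points in $\mathbb R^m$ is $k$-neighborly exactly when every nonzero affine dependence among the points has more than $k$ negative coefficients. Its neighborliness therefore has the law of $Y_0(n,n-m-1)-1$, and by (25) it obeys the same bound.

## 6 Conclusion

The three thresholds bounded in [6] have transitions that are polynomially narrower than the weak transition. For the sectional and strong thresholds, a change of $O(n^{1/3}\log^{7/6}n)$ in either the sparsity or the number of equations takes the probability of recovery from near zero to near one.

The difference from the weak threshold comes from symmetry. Recovery of one vector singles out a sign pattern, so (H3) fails. Recovery of all sign patterns restores it, and for non-negative vectors permutation and translation invariance play the same role.

The exponents in Theorem 3 are optimal for the class of functions it covers. We have not shown that $1/3$ and $3/7$ are the true exponents for the $\ell_1$ thresholds, and the actual windows may be narrower still. Their exact widths and limiting laws remain open.
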